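# Time–Sample Tradeoffs for Robust Second-Order Nonconvex Optimization and Low Rank Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Cheng, Diakonikolas, Diakonikolas, Ge and Wright showed how to find an approximate second-order stationary point (SOSP) in dimension $D$, with dimension-independent accuracy, from $\widetilde O(D^2/\epsilon)$ samples of which an $\epsilon$ fraction are corrupted. We ask how many of these samples can be traded for running time.

We work in their setting: the losses are smooth, gradients and Hessians have bounded covariance, the iterates stay in a bounded region, and $\epsilon$ is below an absolute constant. For every $1\le k\le D$, we reach the same accuracy from $\widetilde O(D^2/(\epsilon k))$ samples, at the cost of a factor $D^{O(k)}$ in time. We prove a lower bound in the low-degree polynomial model that matches up to logarithmic factors: with $n\ge D/\epsilon$ samples, finding such a point solves a testing problem that requires degree $\Omega(D^2/(\epsilon n))$.

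We also treat noiseless Gaussian sensing of a $d\times d$ matrix of rank $r\le d/2$, with a small constant fraction of outliers. The corresponding exponent is $\widetilde\Theta(d^2r^2/n)$ for $n$ between $\widetilde\Theta(dr)$ and a small constant times $d^2$. Thus the required degree is already of order $r^2$ just below the sample size $\widetilde O(d^2)$ at which polynomial time suffices.

## 1 Introduction

Efficient robust mean estimation [DKK+16, LRV16] gives a general way to optimize in the presence of outliers: estimate each gradient robustly and run a standard method [PSBR20, DKK+19]. We study this approach for a smooth nonconvex objective $\bar f(x)=\mathbb E_A f(x,A)$ on $\mathbb R^D$, under the following model of outliers.

**Definition 1.1 (Strong Contamination).** A list of $n$ i.i.d. samples is *$\epsilon$-corrupted* if an adversary who sees the whole list has replaced at most $\epsilon n$ of its entries.

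Gradient estimates locate stationary points, but these may be saddles. In many nonconvex problems it is the second-order condition that forces global optimality. Yin et al. [YCRB19] obtained robust second-order guarantees whose error grows with $D$. Li et al. [LCD+23] removed this dependence by estimating the Hessian as a vector in $\mathbb R^{D^2}$, which takes $\widetilde O(D^2/\epsilon)$ samples. They applied the method to rank-$r$ matrix sensing, where $D=dr$.

They also proved a Statistical Query lower bound. For fixed $\epsilon$, it shows that simulating about $d^{2-4c}$ samples forces $2^{\Omega(d^c)}$ queries. That bound concerns rank one and a signal of size $O(\sigma\sqrt\epsilon)$, where $\sigma$ is the noise level. It does not cover the noiseless problem, and it deteriorates exponentially in a power of $1/\epsilon$.

Exhaustive search over directions needs only $\widetilde O(D/\epsilon)$ samples but takes exponential time. This leaves the range between the two extremes.

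> *How much running time does it take to find a robust SOSP when the number of samples lies between $D/\epsilon$ and $D^2/\epsilon$?*
>
> *For matrix sensing, how does the answer depend on the rank?*

We answer both questions up to logarithmic factors in the exponent, with lower bounds in the low-degree model.

Tradeoffs of this form are known for tensor PCA and for refuting random constraint satisfaction problems [RRS17, BGL17, WEM19, Has20, KWB19]. They are also known for certifying that a random subspace contains no sparse vector [GHR24]. Those analyses use Gaussian noise or independent random signs, whereas a Hessian here satisfies only a covariance bound.

The closest work in robust statistics concerns spectral-norm covariance estimation in polynomial time. Diakonikolas, Hopkins, Pensia and Tiegel [DHPT25] reach constant accuracy for Gaussian data from roughly $\epsilon^2d^2+d$ samples, which is subquadratic only when $\epsilon$ vanishes. Cherapanamjeri et al. [CHK+20] give algorithms and low-degree barriers for heavy-tailed data.

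### 1.1 Our Results and Contributions

Throughout, $c$, $C$ and $\epsilon_0$ are positive absolute constants.

**Definition 1.2.** A point $x$ is an *$(\epsilon_g,\epsilon_H)$-SOSP* if $\|\nabla\bar f(x)\|\le\epsilon_g$ and $\nabla^2\bar f(x)\succeq-\epsilon_HI$.

The algorithm receives $\epsilon$-corrupted samples $A_i$ and can evaluate the derivatives of each $f(\cdot,A_i)$. We use a version of [LCD+23, Assumption 1.4] in which the convexity of the region, the smoothness of $\bar f$ and the probability in (ii) are explicit.

**Assumption 1.3.** There are a convex set $\mathcal B\subset\mathbb R^D$ of diameter at most $\gamma$ and known numbers $L,\sigma_g,\sigma_H>0$ for which the following hold on $\mathcal B$.

- (i) $\nabla\bar f=\mathbb E\nabla f$ and $\nabla^2\bar f=\mathbb E\nabla^2f$. Both are $L$-Lipschitz and have norm at most $L$.
- (ii) With probability at least $1-\epsilon$, both $\nabla f(\cdot,A)$ and $\nabla^2f(\cdot,A)$ are $L$-Lipschitz.
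- (iii) $\operatorname{Cov}(\nabla f(x,A))\preceq\sigma_g^2I$ and $\operatorname{Cov}(\operatorname{vec}\nabla^2f(x,A))\preceq\sigma_H^2I$.

**Theorem 1.4 (Trading Time for Samples).** *Suppose Assumption 1.3 holds and $0<\epsilon\le\epsilon_0$. Let $k\in\{1,\dots,D\}$ and*

$$n\ge\frac C\epsilon\left(\frac{D^2\log(2D)}k+D\log\Big(2+\frac{L\gamma D}{\epsilon\min(\sigma_g,\sigma_H)}\Big)+\log\frac1\xi\right).$$

*There is an algorithm that takes $n$ $\epsilon$-corrupted samples and a starting point in $\mathcal B$ and, with probability at least $1-\xi$, returns a $(C\sigma_g\sqrt\epsilon,\,C\sigma_H\sqrt\epsilon)$-SOSP unless one of its iterates leaves $\mathcal B$. Its running time is $D^{O(k)}\operatorname{poly}(n,L,\gamma,1/\sigma_g,1/\sigma_H)$.*

The case $k=1$ recovers [LCD+23, Theorem 3.1], which has the same condition on the iterates. Taking $k\approx\sqrt D$ gives the same accuracy from $\widetilde O(D^{3/2}/\epsilon)$ samples, with a factor $\exp(\widetilde O(\sqrt D))$ in time.

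To state the lower bounds, define the degree-$k$ advantage between two distributions by

$$\operatorname{Adv}_k(\mathbb P,\mathbb Q)=\sup_{\deg F\le k}\frac{\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F}{\sqrt{\operatorname{Var}_{\mathbb Q}F}}.$$

Let $\mathbb P,\mathbb Q$ be distributions on $2n$ samples. We say that a task on $n$ samples *distinguishes* them if any algorithm that solves the task with probability $0.9$ yields a test with error at most $0.2$ under each. The test makes one call to the algorithm and does polynomial extra work.

**Theorem 1.5 (Low-Degree Lower Bound).** *Let $K\ge1$, $0<\epsilon<1/2$, $D\ge C$ and $n\ge D/\epsilon$. There are a family of instances satisfying Assumption 1.3, with $\gamma=4$ and $L=O(D/\epsilon)$, and distributions $\mathbb P,\mathbb Q$ such that:*

1. *Finding a $(K\sigma_g\sqrt\epsilon,\,K\sigma_H\sqrt\epsilon)$-SOSP on this family from $n$ $\epsilon$-corrupted samples distinguishes $\mathbb P$ and $\mathbb Q$.*
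2. *If $q:=K^6\epsilon nk/D^2\le c$, then $\operatorname{Adv}_k(\mathbb P,\mathbb Q)\le C\sqrt q$.*

*When $K\ge C$ and $\epsilon\le\epsilon_0$, Theorem 1.4 holds on this family without the condition on the iterates.*

So for constant $K$, the product of sample size and degree must be $\Omega(D^2/\epsilon)$. In particular, at polylogarithmic degree the sample complexity of [LCD+23] is optimal in both $D$ and $\epsilon$, up to logarithmic factors.

**Definition 1.6 (Matrix Sensing).** An unknown $M^*\in\mathbb R^{d\times d}$ has rank at most $r$. A clean sample is $(A,y)$, where $A$ has i.i.d. standard Gaussian entries and $y=\langle A,M^*\rangle+\sigma g$ for an independent standard Gaussian $g$.

**Theorem 1.7 (Tradeoff for Matrix Sensing).**

1. *Let $0<\epsilon\le\epsilon_0$, $1\le k\le dr$ and $n\ge\frac C\epsilon\big(\frac{d^2r^2}k\log\frac d\epsilon+\log\frac1\xi\big)$. Given $n$ $\epsilon$-corrupted samples, $r$, $\sigma$, a bound $R\ge\|M^*\|_F$ and $0<\iota<R$, an algorithm returns $\widehat M$ with $\|\widehat M-M^*\|_F\le C\sigma\sqrt\epsilon+\iota$ with probability at least $1-\xi$. It runs in time $d^{O(k)}\operatorname{poly}(n,\log(2R/\iota))$.*
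2. *Let $\sigma=0$, $0<\epsilon<1/2$, $r\le d/2$ and $n\ge\max(dr,C/\epsilon)$. Recovering $M^*$ to Frobenius error $\|M^*\|_F/10$ from $n$ $\epsilon$-corrupted samples distinguishes a pair $\mathbb P,\mathbb Q$ that satisfies*
$$\operatorname{Adv}_k(\mathbb P,\mathbb Q)\le C\sqrt q\quad\text{whenever}\quad q:=\frac{n(r^2+k)}{\epsilon^4d^2r^2}\le c.$$
*This holds even if $M^*$ is positive semidefinite with equal nonzero eigenvalues and only the sensing matrices are corrupted.*

Fix a small $\epsilon$. Robust linear regression in $d^2$ dimensions solves this problem in polynomial time from $\widetilde O(d^2)$ samples [PSBR20, DKS19]. The factor $r^2$ in the sample bound of [LCD+23] is therefore not needed for polynomial time. Theorem 1.7 shows that $d^2r^2$ is nevertheless the right product of samples and degree once $n$ falls below a small multiple of $d^2$.

The lower bounds are theorems about polynomials. Reading degree $k$ as time $\exp(\widetilde\Theta(k))$ is the usual low-degree heuristic [KWB19], which is not valid for every problem [BHJK25]. We do not claim that the dependence on $K$ in Theorem 1.5, or on $\epsilon$ in Theorem 1.7, is tight.

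### 1.2 Our Techniques

**An unbalanced lift.** We map a Hessian $H$ to a large rectangular matrix that contracts $H$ with two slots of a tensor of order $2k$. After normalization, its two matrix variances are $1$ and about $(D/k)^2$, and the logarithm of its dimension is $O(k\log D)$. The sample complexity is the product of the last two quantities, divided by $\epsilon$. The lift is a rectangular relative of the Kikuchi and bosonic matrices for tensor PCA [WEM19, Has20].

**Paying only for the smaller variance.** We need an estimator whose error depends on the smaller matrix variance, with the larger one entering only the sample size. We damp the large singular values of each sample and then filter on one side. Spectral truncation comes from Minsker [Min18], and the damping resembles the degree reweighting of [HKM23]. Our analysis uses a deterministic condition that survives recentering, so one sample serves all iterations.

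**Low-degree lower bounds.** The outliers cancel the mean along a hidden direction, as in [DKS17, DKS19, LCD+23]. For Theorem 1.5, only an $O(K^2\epsilon)$ fraction of the samples carry information, which produces the factor $1/\epsilon$. For Theorem 1.7, the centered overlap of two random rank-$r$ projections has subgaussian moments up to order $r^2$, which produces the factor $r^2$.

### 1.3 Roadmap

Section 2 collects notation and tools. Section 3 gives the algorithms and Section 4 the lower bounds. Three supporting proofs appear in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and

$$\|H\|_{(r)}=\max\{\langle H,W\rangle:\operatorname{rank}W\le r,\ \|W\|_F\le1\}.$$

Thus $\|H\|_{(1)}=\|H\|$. Corruption keeps the order of a list. An adversarially ordered input reduces to this case after a uniformly random shuffle.

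We count arithmetic operations and treat matrix roots and solutions of semidefinite programs as exact. The error bounds leave room for solving these approximately.

**Fact 2.1 (Matrix Chernoff [Tro12]).** If $B_i$ are independent $N\times N$ matrices with $0\preceq B_i\preceq bI$ and $\sum_i\mathbb EB_i\preceq aI$, then $\Pr[\|\sum_iB_i\|\ge3a]\le Ne^{-a/b}$.

**Fact 2.2 (Hanson–Wright [RV13]).** For a standard Gaussian vector $g$ and $\ell\ge1$,
$$(\mathbb E|g^\top Sg-\operatorname{tr}S|^\ell)^{1/\ell}\le C(\sqrt\ell\,\|S\|_F+\ell\|S\|).$$

**Optimization with inexact derivatives.** We use the method of Li and Wright [LW23], as [LCD+23] does. At a point $x$ it obtains a gradient estimate $\hat g$ and a symmetric Hessian estimate $\widehat H$.

- If $\|\hat g\|>\epsilon_g$, it moves to $x-\hat g/L$.
- Otherwise, if $\widehat H$ has a unit eigenvector $p$ with eigenvalue below $-\epsilon_H$, it moves to $x\pm(2\epsilon_H/L)p$ with a uniformly random sign.
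- Otherwise it returns $x$.

**Proposition 2.3 ([LW23]).** *Suppose Assumption 1.3(i) holds, and at every point of $\mathcal B$ the estimates have errors at most $\epsilon_g/3$ and $2\epsilon_H/9$. With probability at least $1-\xi$, within $\operatorname{poly}(L,\gamma,1/\epsilon_g,1/\epsilon_H,\log(1/\xi))$ steps the method either leaves $\mathcal B$ or returns a $(\frac43\epsilon_g,\frac43\epsilon_H)$-SOSP.*

Appendix B gives the short proof of this form of their result.

## 3 Robust Nonconvex Optimization with Fewer Samples

Both algorithms rest on the following estimator.

**Theorem 3.1 (Robust Matrix Mean Estimation).** *Let $1\le r\le d$, $D=dr$, $1\le k\le D$ and $0<\epsilon\le10^{-6}$. Let $H$ be a random $d\times d$ matrix with mean $\mu$, where $\|\mu\|_F\le R$ and $\operatorname{Cov}(\operatorname{vec}H)\preceq\sigma^2I$. Draw $n\ge CD^2\log(2D)/(\epsilon k)$ independent copies.*

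*With probability at least $1-e^{-\epsilon n}$, the following holds for every list obtained by replacing at most $\epsilon n$ copies and moving each other copy by at most $\sigma\sqrt\epsilon$ in Frobenius norm. A deterministic algorithm, given the list and $(\epsilon,\sigma,R)$, returns $\hat\mu$ with*
$$\|\hat\mu-\mu\|_{(r)}\le C\sigma\sqrt\epsilon.$$
*It runs in time $D^{O(k)}\operatorname{poly}(n,\log(2+R/\sigma))$.*

### 3.1 Estimation Through a Lift

The first ingredient is proved in Appendix A.

**Proposition 3.2 (Unbalanced Variances).** *Let $Z$ be a random $N_2\times N_1$ matrix with mean $M$, where $\|M\|\le R$. Put $N=N_1+N_2$. Suppose $\nu\ge1$ and*
$$\mathbb E(Z-M)^\top(Z-M)\preceq\sigma^2I,\qquad\mathbb E(Z-M)(Z-M)^\top\preceq\nu^2\sigma^2I.$$
*Let $0<\epsilon\le10^{-6}$ and draw $n\ge10\nu^2\log(2N)/\epsilon$ independent copies.*

*With probability at least $1-e^{-\epsilon n}$, the following holds for every list obtained by replacing at most $\epsilon n$ copies and moving each other copy by at most $\sigma\sqrt\epsilon$ in operator norm. A deterministic algorithm, given the list and $(\epsilon,\sigma,\nu,R)$, returns $\widehat M$ with $\|\widehat M-M\|\le C\sigma\sqrt\epsilon$ in time $\operatorname{poly}(n,N,\log(2+R/\sigma))$.*

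For row vectors in $\mathbb R^D$ we may take $\nu^2=D$. This gives the familiar guarantee for vector means from $O(D\log(2D)/\epsilon)$ samples [DKP20].

**Lemma 3.3 (The Lift).** *Let $D=dr$ and $\nu=(D+k-1)/k$. There is a linear map $\Phi$ from $\mathbb R^{d\times d}$ to $D^{2k-2}\times D^{2k}$ matrices, computable in time $D^{O(k)}$, with these properties.*

1. *$\frac12\|H\|_{(r)}\le\|\Phi(H)\|\le\|H\|_F$ for every $H$.*
2. *If $X$ is centered and $\operatorname{Cov}(\operatorname{vec}X)\preceq\sigma^2I$, then $\mathbb E\,\Phi(X)^\top\Phi(X)\preceq\sigma^2I$ and $\mathbb E\,\Phi(X)\Phi(X)^\top\preceq\nu^2\sigma^2I$.*

*Proof.* For $B\in\mathbb R^{D\times D}$, define a linear map $\mathcal L(B):(\mathbb R^D)^{\otimes2k}\to(\mathbb R^D)^{\otimes(2k-2)}$ by

$$\mathcal L(B)\Big(\bigotimes_{i=1}^ku_i\otimes\bigotimes_{j=1}^kv_j\Big)=\frac1{k^2}\sum_{a,b=1}^k(u_a^\top Bv_b)\bigotimes_{i\ne a}u_i\otimes\bigotimes_{j\ne b}v_j.$$

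For unit vectors $u,v$, let $\psi=u^{\otimes k}\otimes v^{\otimes k}$ and $\phi=u^{\otimes(k-1)}\otimes v^{\otimes(k-1)}$. Then $\mathcal L(B)\psi=(u^\top Bv)\phi$.

In the other direction, $\mathcal L(B)^\top\phi=k^{-2}\sum_{a,b}T_{ab}$. Here $T_{ab}$ is $\psi$ with its $a$-th copy of $u$ and its $b$-th copy of $v$ jointly replaced by the two-tensor $B$. The inner products are

$$\langle T_{ab},T_{a'b'}\rangle=\begin{cases}\|B\|_F^2&a=a',\ b=b',\\ \|Bv\|^2&a=a',\ b\ne b',\\ \|B^\top u\|^2&a\ne a',\ b=b',\\ (u^\top Bv)^2&a\ne a',\ b\ne b'.\end{cases}$$

Hence

$$k^2\|\mathcal L(B)^\top\phi\|^2=\|B\|_F^2+(k-1)\big(\|Bv\|^2+\|B^\top u\|^2\big)+(k-1)^2(u^\top Bv)^2.\tag{1}$$

Set $Z(H)=\mathcal L(B)$ with $B=\sqrt r\,I_r\otimes H$. Let $W$ have rank at most $r$ and $\|W\|_F=1$. Write $W=OV^\top$, where $O\in\mathbb R^{d\times r}$ has orthonormal columns and $\|V\|_F=1$. Choose the unit vectors $u=\operatorname{vec}(O)/\sqrt r$ and $v=\operatorname{vec}(V)$. Then

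$$\|B\|_F^2=r^2\|H\|_F^2,\quad\|Bv\|^2=r\|HV\|_F^2,\quad\|B^\top u\|^2=\|H^\top O\|_F^2,\quad u^\top Bv=\langle H,W\rangle.$$

Let $H=E$ range over the $d^2$ standard basis matrices. The first three quantities sum to $D^2$, $D$ and $D$, and the squares of the fourth sum to $1$. With (1), this gives

$$\sum_E\|Z(E)\psi\|^2=1,\qquad\sum_E\|Z(E)^\top\phi\|^2=\nu^2.\tag{2}$$

Now define

$$\Sigma_1=I+\sum_EZ(E)^\top Z(E),\qquad\Sigma_2=I+\nu^{-2}\sum_EZ(E)Z(E)^\top,$$

and $\Phi(H)=\Sigma_2^{-1/2}Z(H)\Sigma_1^{-1/2}$. By (2), $\psi^\top\Sigma_1\psi=\phi^\top\Sigma_2\phi=2$. Therefore

$$\langle H,W\rangle=\phi^\top Z(H)\psi=(\Sigma_2^{1/2}\phi)^\top\Phi(H)(\Sigma_1^{1/2}\psi)\le2\|\Phi(H)\|.$$

Cauchy–Schwarz gives $\|Z(H)x\|^2\le\|H\|_F^2\,x^\top\Sigma_1x$ for every $x$. Since $\Sigma_2\succeq I$, the first property follows.

For any linear map $\Lambda$ into a Euclidean space, the covariance bound gives $\mathbb E\|\Lambda(X)\|^2\le\sigma^2\sum_E\|\Lambda(E)\|^2$. Apply this to $X\mapsto Z(X)x$ and to $X\mapsto Z(X)^\top y$. We obtain

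$$\mathbb EZ(X)^\top Z(X)\preceq\sigma^2\Sigma_1,\qquad\mathbb EZ(X)Z(X)^\top\preceq\nu^2\sigma^2\Sigma_2.$$

Since $\Sigma_1,\Sigma_2\succeq I$, the second property follows. ∎

*Proof of Theorem 3.1.* Apply Proposition 3.2 to the matrices $\Phi(H_i)$. Lemma 3.3 supplies the bounds on the variances, the mean and the perturbations. Since $\nu\le2D/k$ and $N\le2D^{2k}$, we have $\nu^2\log(2N)=O(D^2\log(2D)/k)$.

Let $\widehat M$ be the output, and choose $\hat\mu$ to minimize $\|\Phi(\hat\mu)-\widehat M\|$. This is a semidefinite program. Then

$$\|\hat\mu-\mu\|_{(r)}\le2\|\Phi(\hat\mu)-\Phi(\mu)\|\le4\|\widehat M-\Phi(\mu)\|\le C\sigma\sqrt\epsilon.\qquad∎$$

### 3.2 Finding an Approximate SOSP

The iterates depend on the data, so we need the estimates to hold at all points at once.

**Corollary 3.4 (Uniform Estimation).** *Let $(H(t))_{t\in\mathcal T}$ be a random family of matrices indexed by a metric space, each satisfying the moment hypotheses of Theorem 3.1. Suppose that $t\mapsto\mathbb EH(t)$ is $L'$-Lipschitz in Frobenius norm, and that $t\mapsto H(t)$ is too with probability at least $1-\epsilon$. Let $\mathcal N\subset\mathcal T$ be a $(\sigma\sqrt\epsilon/L')$-net. Suppose $\epsilon\le\epsilon_0$ and*
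$$n\ge\frac C\epsilon\Big(\frac{D^2\log(2D)}k+\log\frac{|\mathcal N|}\xi\Big).$$
*Then, with probability at least $1-\xi$, the estimator run with parameter $3\epsilon$ has error $O(\sigma\sqrt\epsilon)$ for every $t$ and every $\epsilon$-corruption of the $n$ sampled families. The same holds for vectors in $\mathbb R^D$ with Euclidean error.*

*Proof.* Except with probability $e^{-\epsilon n/3}$, at most $2\epsilon n$ of the clean families fail to be Lipschitz. Count these as replaced. Take a union bound over $\mathcal N$ in Theorem 3.1 with parameter $3\epsilon$.

The observed list at any $t$ is then an allowed modification of the clean list at the nearest net point. The means at the two points differ by at most $\sigma\sqrt\epsilon$. For vectors, use Proposition 3.2 with $\nu^2=D\le D^2/k$. ∎

*Proof of Theorem 1.4.* Apply Corollary 3.4 on $\mathcal T=\mathcal B$ to the gradients, and to the Hessians with $d=D$ and $r=1$. In both cases we can take $L'=R=L\sqrt D$. The set $\mathcal B$ has a $\theta$-net of size at most $(1+2\gamma/\theta)^D$, so the stated $n$ suffices.

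Symmetrize the Hessian estimates. The errors are $O(\sigma_g\sqrt\epsilon)$ and $O(\sigma_H\sqrt\epsilon)$ throughout $\mathcal B$. Now apply Proposition 2.3 with $\epsilon_g$ and $\epsilon_H$ equal to large constant multiples of $\sigma_g\sqrt\epsilon$ and $\sigma_H\sqrt\epsilon$. ∎

### 3.3 Low Rank Matrix Sensing

We use the estimator inside singular value projection [JMD10].

*Proof of Theorem 1.7(1).* Put $r'=\min(2r,d)$. Let $\mathcal T$ be the set of pairs $(\Delta,a)$ with $\operatorname{rank}\Delta\le r'$, $\|\Delta\|_F\le1$ and $0\le a\le1$. Define

$$H(\Delta,a)=(\langle A,\Delta\rangle+ag)A.$$

Its mean is $\Delta$, and

$$\operatorname{Var}\langle H,W\rangle=(\|\Delta\|_F^2+a^2)\|W\|_F^2+\langle\Delta,W\rangle^2\le3\|W\|_F^2.$$

The family has Lipschitz constant at most $\|A\|_F^2+g^2$. By Markov's inequality, this is at most $2d^2/\epsilon$ with probability at least $1-\epsilon$. The set $\mathcal T$ has $\theta$-nets of size $(C/\theta)^{Cdr}$ [CP11, Lemma 3.1]. Corollary 3.4, with rank $r'$, therefore gives error at most $C_1\sqrt\epsilon$ in $\|\cdot\|_{(r')}$ throughout $\mathcal T$, for an absolute constant $C_1$.

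Start from $M_0=0$ and $R_0=R$. Suppose $M_t$ has rank at most $r$ and $\|M_t-M^*\|_F\le R_t$. Set $e=R_t+\sigma$. On clean samples,

$$(y_i-\langle A_i,M_t\rangle)A_i/e=H_i\big((M^*-M_t)/e,\ \sigma/e\big).$$

Run the estimator on the left-hand matrices, and call its output $\widehat\Delta$. Then $M_t+e\widehat\Delta=M^*+F$ with $\|F\|_{(r')}\le C_1e\sqrt\epsilon$.

Let $M_{t+1}$ be a best rank-$r$ approximation of this matrix. Expanding $\|M_{t+1}-M^*-F\|_F^2\le\|F\|_F^2$ gives

$$\|M_{t+1}-M^*\|_F^2\le2\langle M_{t+1}-M^*,F\rangle\le2\|M_{t+1}-M^*\|_F\,\|F\|_{(r')}.$$

For $\epsilon\le\epsilon_0$ we may thus take $R_{t+1}=R_t/2+2C_1\sigma\sqrt\epsilon$. After $\lceil\log_2(R/\iota)\rceil$ steps, the error is at most $\iota+4C_1\sigma\sqrt\epsilon$. ∎

## 4 Low-Degree Lower Bounds

**Hidden directions with labels.** Fix a law for a pair $(z,\omega)$ of real random variables with all moments finite. Let $w$ be a random unit vector in a Euclidean space. We observe $2n$ pairs $(z_i,X_i)$.

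- Under $\mathbb Q$, the pairs are i.i.d., and $X_i$ is a standard Gaussian independent of the label $z_i$.
- Under $\mathbb P$, we draw $w$ once and independently draw i.i.d. pairs $(z_i,\omega_i)$. Then $X_i=\omega_iw+X_i^\perp$, with independent standard Gaussians $X_i^\perp$ on $w^\perp$.

Let $h_\ell$ be the orthonormal Hermite polynomials, and let $w'$ be an independent copy of $w$. Define

$$b_\ell=\mathbb E\big[\mathbb E[h_\ell(\omega)\mid z]^2\big],\qquad t_\ell=\big(\mathbb E|\langle w,w'\rangle|^\ell\big)^{1/\ell}.$$

**Lemma 4.1.** *Suppose $b_1=0$ and $b_\ell\le\beta\Gamma^\ell$ for all $\ell\ge2$. If*
$$\alpha:=\max_{2\le\ell\le k}4\Gamma t_\ell\sqrt{1+2n\beta/\ell}\le\tfrac12,$$
*then $\operatorname{Adv}_k(\mathbb P,\mathbb Q)\le2\alpha$. The bound covers all square-integrable functions of degree at most $k$ in the $X_i$, with arbitrary dependence on the labels.*

For $k=1$ we set $\alpha=0$. The proof is a standard Hermite calculation (compare [KWB19, MW25]) and is given in Appendix C.

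Both constructions use a random multiplier $s$, which equals $1$ with probability $1-\eta$ and $1-1/\eta$ with probability $\eta$. It satisfies

$$\mathbb Es=0,\qquad\mathbb Es^2\le1/\eta,\qquad|s|\le1/\eta.$$

Each sample will be changed independently with probability $\epsilon/10$. Except with probability $e^{-c\epsilon n}$, the first $n$ samples are therefore a valid $\epsilon$-corruption.

Our tests run the given algorithm on these $n$ samples and check its answer on the other $n$. They report $\mathbb Q$ if it gives no answer within its time bound.

### 4.1 Second-Order Stationary Points

*Proof of Theorem 1.5.*

**The instances.** Set

$$\delta=30K\sqrt\epsilon,\qquad\rho=\min(1,\delta^2),\qquad\theta=\max(1,\delta),\qquad\eta=\frac\epsilon{10\rho}.$$

Then $\theta^2\rho=\delta^2$, $\rho\ge\epsilon$ and $\eta\le1/20$.

Let $v$ be uniform on the unit sphere of $\mathbb R^D$. Let $z\sim\operatorname{Bernoulli}(\rho)$, and let $G$ be a standard Gaussian in the space of symmetric matrices with the Frobenius inner product. Define

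$$X=G+zs\theta\,vv^\top,\qquad Y=\frac{zX}{\theta\rho},\qquad f(x,Y)=\frac14\|xx^\top-Y\|_F^2.$$

Clean samples have $s=1$. Under $\mathbb P$, each sample has an independent multiplier $s$, so it is changed with probability $\rho\eta=\epsilon/10$. Under $\mathbb Q$ we take $X=G$.

A clean sample has $\mathbb EY=vv^\top$. Since $(1-\rho)\theta^2\le1$,

$$\operatorname{Var}\langle Y,W\rangle\le\frac{\rho+\rho(1-\rho)\theta^2}{\theta^2\rho^2}\|W\|_F^2\le\frac2{\delta^2}\|W\|_F^2.$$

The derivatives are

$$\nabla f=\|x\|^2x-Yx,\qquad\nabla^2f=\|x\|^2I+2xx^\top-Y.$$

Let $\mathcal B$ be the ball of radius $2$ about the origin. Assumption 1.3(iii) holds with $\sigma_H=1/(20K\sqrt\epsilon)$ and $\sigma_g=2\sigma_H$. Markov's inequality gives $\|Y\|_F\le2D/\epsilon$ with probability at least $1-\epsilon$. So (i) and (ii) hold with $L=12+2D/\epsilon$.

**An SOSP gives a test.** The requested point $x$ is a $(0.1,0.1)$-SOSP. From

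$$-0.1\le v^\top\nabla^2\bar f(x)v\le3\|x\|^2-1$$

we get $\|x\|^2\ge0.3$. The component of $\nabla\bar f(x)$ orthogonal to $v$ is $\|x\|^2x_\perp$, where $x_\perp$ is the corresponding component of $x$. Hence $\|x_\perp\|^2/\|x\|^2\le0.01/0.3^3<1/2$, and $\langle x,v\rangle^2\ge\|x\|^2/2$.

Consider a fresh sample conditioned on $Y\ne0$. Under $\mathbb P$, the event $x^\top Yx>0$ has probability at least $0.95\Pr[N(0,1)>-1/2]>0.65$. Under $\mathbb Q$ it has probability at most $1/2$ for any $x$.

Report $\mathbb P$ if this event occurs for more than $55\%$ of the nonzero fresh samples. With probability $1-e^{-c\epsilon n}$ there are at least $\epsilon n/2$ such samples. The error under either hypothesis is thus at most $0.1+Ce^{-c\epsilon n}\le0.2$.

**The advantage.** Apply Lemma 4.1 with $w=vv^\top$ and $\omega=g+zs\theta$, where $g\sim N(0,1)$. Put $\lambda=\theta^2/\eta=9000K^2$. Then $\mathbb E(\theta s)^2\le\lambda$ and $|\theta s|\le\lambda$.

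Since $\mathbb Eh_\ell(g+a)=a^\ell/\sqrt{\ell!}$, we have $b_1=0$ and, for $\ell\ge2$,

$$b_\ell=\frac{\rho\,(\mathbb E(\theta s)^\ell)^2}{\ell!}\le\rho\lambda^{2\ell-2}\le\frac\epsilon\lambda\,\lambda^{2\ell}.$$

The last step uses $\rho\le\delta^2\le\lambda\epsilon$. So we take $\Gamma=\lambda^2$ and $\beta=\epsilon/\lambda$.

The spherical moment bound $\mathbb E\langle v,v'\rangle^{2\ell}\le(2\ell-1)!!/D^\ell$ gives $t_\ell\le2\ell/D$. Therefore

$$\alpha^2\le\frac{64(\lambda^4k^2+2\lambda^3\epsilon nk)}{D^2}\le C(q^2+q),$$

where we used $K^6k/D\le q$, which follows from $\epsilon n\ge D$. A polynomial of degree $k$ in the $Y_i$ has degree at most $k$ in the $X_i$, so Lemma 4.1 proves the second assertion.

**The iterates stay in $\mathcal B$.** When $K$ is large enough, the thresholds in the proof of Theorem 1.4 satisfy $\epsilon_g,\epsilon_H\le1$. Work on the event that the estimates are accurate throughout $\mathcal B$.

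A gradient step from a point of norm $t\le2$ gives a point of norm at most $t+(t-t^3)/L+1/(3L)$. This expression increases on $[0,2]$ and is below $2$ at $t=2$. A curvature step occurs only where $\nabla^2\bar f$ has a negative eigenvalue, which forces $\|x\|<1$. Its length is $2\epsilon_H/L<1$. Neither step leaves $\mathcal B$. ∎

### 4.2 Noiseless Matrix Sensing

*Proof of Theorem 1.7(2).*

**The instances.** Let $\Pi$ be a uniformly random orthogonal projection of rank $r$, and let $M^*=\Pi/\sqrt r$. Separate its identity component:

$$M^*=\frac{\sqrt r}dI+\sqrt{1-r/d}\;w,\qquad w=\frac{\Pi-(r/d)I}{\sqrt{r(1-r/d)}}.$$

The matrix $w$ has trace zero, and $\|w\|_F=\|M^*\|_F=1$. With $z=\langle A,w\rangle$, a clean sample satisfies

$$y=\frac{\sqrt r}d\operatorname{tr}A+\sqrt{1-r/d}\;z.\tag{3}$$

Take $\eta=\epsilon/10$. Under $\mathbb P$, replace $A$ by $A+(s-1)zw$ and keep $y$. The trace is unchanged, so (3) still holds with the same label $z$. Under $\mathbb Q$, take $A$ and $z$ to be independent standard Gaussians and define $y$ by (3).

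In both cases $(A,y)$ is the same invertible linear function of $(A,z)$. We are therefore in the setting of Lemma 4.1, with $X=A$ and $\omega=sz$.

**An estimate gives a test.** Suppose $\|\widehat M-M^*\|_F\le0.1$. A fresh sample from $\mathbb P$ satisfies $|y-\langle A,\widehat M\rangle|\le0.3$ with probability at least $0.9$.

Under $\mathbb Q$, the law of $y$ given $A$ is Gaussian with variance at least $1/2$. The same event then has probability at most $0.6/\sqrt\pi<0.4$ for any $\widehat M$. A majority vote over the fresh samples gives the required test.

**The advantage.** We have $b_1=0$ because $\mathbb Es=0$. The identity $h_\ell(x)=\mathbb E_g(x+\mathrm ig)^\ell/\sqrt{\ell!}$ and Jensen's inequality give

$$b_\ell\le\frac{\mathbb E(s^2z^2+g^2)^\ell}{\ell!}\le\frac{\mathbb E(z^2+g^2)^\ell}{\eta^{2\ell}\,\ell!}=\Big(\frac2{\eta^2}\Big)^\ell.$$

So we take $\beta=1$ and $\Gamma=2/\eta^2$.

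To bound $t_\ell$, fix an independent copy $\Pi'$ and put $T=\Pi'-(r/d)I$. Then $\operatorname{tr}T=0$, $\|T\|\le1$, $\|T\|_F^2\le r$, and

$$\langle w,w'\rangle=\frac{\langle\Pi,T\rangle}{r(1-r/d)}.$$

Realize $\Pi$ as the projection onto the column space of a standard Gaussian $d\times r$ matrix $G$. By rotation invariance, $\mathbb E[GG^\top\mid\Pi]$ is a constant multiple of $\Pi$. Taking traces shows that the constant is $d$. Jensen's inequality and Fact 2.2 with $S=I_r\otimes T$ now give

$$\big(\mathbb E|\langle\Pi,T\rangle|^\ell\big)^{1/\ell}\le\frac1d\big(\mathbb E|\operatorname{tr}G^\top TG|^\ell\big)^{1/\ell}\le\frac{C(r\sqrt\ell+\ell)}d.$$

Thus $t_\ell^2\le C\ell(r^2+\ell)/(d^2r^2)$, and

$$\alpha^2\le\frac{C(k+n)(r^2+k)}{\epsilon^4d^2r^2}.$$

If $q\le1$ and $n\ge dr$, then $k\le d^2r^2/n\le n$. Hence $\alpha^2\le Cq$, and Lemma 4.1 finishes the proof. ∎

## Appendix A. Omitted Proofs in Robust Matrix Mean Estimation

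We prove Proposition 3.2. Put $\tau=1000\nu$ and define the damping matrix

$$P(X)=(I+XX^\top/\tau^2)^{-1}.$$

With $h(t)=t/(1+t)$, the singular value decomposition gives

$$I-P(X)=h(XX^\top/\tau^2),\qquad X^\top P(X)X=\tau^2h(X^\top X/\tau^2).\tag{4}$$

**Definition A.1.** A list $Z_1,\dots,Z_m$ is *regular about $M$* if there are a set $S$ of at least $0.99m$ indices and matrices $(X_i)_{i\in S}$ such that $\|Z_i-M-X_i\|\le1$ for $i\in S$, and

$$\sum_{i\in S}X_i^\top P(X_i)X_i\preceq3mI,\qquad\sum_{i\in S}(I-P(X_i))\preceq0.01mI.\tag{5}$$

**Lemma A.2 (Halving the Error).** *Given a list that is regular about $M$ and a matrix $M_0$ with $\|M_0-M\|\le30$, one can compute in polynomial time a matrix $M_1$ with $\|M_1-M\|\le15$.*

*Proof.* Let $Y_i=Z_i-M_0$ and $P_i=P(Y_i)$. Find weights $w\in[0,1]^m$ satisfying the semidefinite constraints

$$\sum_iw_i\ge0.99m,\qquad\sum_iw_iY_i^\top P_iY_i\preceq2000mI.\tag{6}$$

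Return $M_1=M_0+\frac1m\sum_iw_iP_iY_i$.

We first show that (6) is feasible. Put $\Delta=M-M_0$. For $i\in S$, write $Y_i=X_i+\Delta_i$, where $\|\Delta_i-\Delta\|\le1$ and so $\|\Delta_i\|\le31$. Since $2\cdot31^2\le0.01\tau^2$,

$$X_iX_i^\top\preceq2Y_iY_i^\top+0.01\tau^2I,\qquad Y_iY_i^\top\preceq2X_iX_i^\top+0.01\tau^2I.$$

Inversion reverses the order of positive definite matrices. The first inequality therefore gives $P_i\preceq2P(X_i)$. The second gives

$$I-P_i\preceq h\big(0.01I+2X_iX_i^\top/\tau^2\big)\preceq0.01I+2(I-P(X_i)),$$

where the last step applies the scalar bound $h(0.01+2t)\le0.01+2h(t)$. Summing and using (5),

$$\sum_{i\in S}X_i^\top P_iX_i\preceq6mI,\qquad\sum_{i\in S}(I-P_i)\preceq0.03mI.\tag{7}$$

It follows that $\sum_{i\in S}Y_i^\top P_iY_i\preceq(12+2\cdot31^2)mI$. So the indicator of $S$ satisfies (6).

Now let $w$ be any solution of (6). We have

$$m(M_1-M)=\sum_{i\notin S}w_iP_iY_i+\sum_{i\in S}w_iP_iX_i+\sum_{i\in S}w_iP_i(\Delta_i-\Delta)-\Big(mI-\sum_{i\in S}w_iP_i\Big)\Delta.$$

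Since $0\preceq w_iP_i\preceq I$, Cauchy–Schwarz gives, for any index set $J$ and matrices $B_i$,

$$\Big\|\sum_{i\in J}w_iP_iB_i\Big\|^2\le|J|\,\Big\|\sum_{i\in J}w_iB_i^\top P_iB_i\Big\|.$$

By (6) and (7), the first two terms have norms at most $\sqrt{20}\,m$ and $\sqrt6\,m$. The third has norm at most $m$. For the fourth, $\sum_{i\in S}w_i\ge0.98m$, so

$$0\preceq mI-\sum_{i\in S}w_iP_i=\Big(m-\sum_{i\in S}w_i\Big)I+\sum_{i\in S}w_i(I-P_i)\preceq0.05mI.$$

Altogether, $\|M_1-M\|\le\sqrt{20}+\sqrt6+1+1.5<15$. ∎

**Lemma A.3 (Regularity of Clean Samples).** *Let $X_1,\dots,X_m$ be i.i.d. $N_2\times N_1$ matrices with $\mathbb EX^\top X\preceq I$ and $\mathbb EXX^\top\preceq\nu^2I$. Suppose $m\ge\tau^2\log(2N)$. With probability at least $1-e^{-m/80000}$, condition (5) holds for some set $S$ that omits at most $m/200$ indices.*

*Proof.* By (4), the matrix $X^\top P(X)X$ lies between $0$ and $\tau^2I$ and has mean at most $I$. The matrix $I-P(X)$ lies between $0$ and $I$ and has mean at most $10^{-6}I$. By Fact 2.1, condition (5) fails for the full index set with probability at most

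$$N_1e^{-m/\tau^2}+N_2e^{-m/300}\le\tfrac12.$$

Let $U$ be the smallest number of indices whose deletion makes (5) hold. The summands are positive semidefinite, so changing one $X_i$ changes $U$ by at most $1$. McDiarmid's inequality bounds each tail of $U-\mathbb EU$ at distance $t$ by $e^{-2t^2/m}$.

Since $\Pr[U=0]\ge1/2$, the lower tail gives $\mathbb EU\le\sqrt m\le m/400$. The upper tail at $t=m/400$ gives the lemma. ∎

*Proof of Proposition 3.2.* We use the standard device of averaging in blocks. Split the input into $m=\lfloor n/b\rfloor$ blocks of size $b=\lfloor10^{-6}/\epsilon\rfloor$, discarding any remainder. Then $m\ge10^5\epsilon n\ge\tau^2\log(2N)$. Multiply each block average by $\sqrt b/\sigma$.

The centered clean versions of these averages satisfy the hypotheses of Lemma A.3. Its conclusion holds with probability at least $1-e^{-\epsilon n}$, and this event depends only on the clean sample.

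At most $\epsilon n\le m/200$ blocks contain a replaced entry. Every other scaled average has moved by at most $\sqrt{b\epsilon}\le1$. So for every allowed modification, the observed list is regular about $M'=\sqrt b\,M/\sigma$.

Because $h$ is increasing, (4) shows that regularity is preserved when the list and its center are divided by any $a\ge1$. Lemma A.2 therefore turns an estimate of $M'$ with error $30a$ into one with error $15a$.

Start from the zero matrix, with $a$ the least power of two that is at least $\max(1,\sqrt bR/\sigma)$. Halve $a$ after each step, and finish with the step $a=1$. The result estimates $M'$ within $15$. Rescaling estimates $M$ within $15\sigma/\sqrt b\le C\sigma\sqrt\epsilon$. ∎

## Appendix B. Omitted Proof for Inexact Optimization

*Proof of Proposition 2.3.* The stopping rule and the error bounds show that a returned point is a $(\frac43\epsilon_g,\frac43\epsilon_H)$-SOSP.

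Consider a step whose endpoints both lie in $\mathcal B$. By Taylor's theorem, a gradient step decreases $\bar f$ by at least

$$\frac{\|\nabla\bar f\|^2-\|\hat g-\nabla\bar f\|^2}{2L}\ge\frac{\epsilon_g^2}{6L}.$$

At a curvature step, $p^\top\nabla^2\bar f\,p\le-7\epsilon_H/9$, which also implies $\epsilon_H\le9L/7$. The change in $\bar f$ is at most

$$\pm\frac{2\epsilon_H}L\langle\nabla\bar f,p\rangle-\frac{2\epsilon_H^3}{9L^2}.$$

The signed terms are martingale differences bounded by $3L$. Set them to zero at gradient steps and after the method stops or leaves $\mathcal B$.

Let $\kappa=\min\big(\epsilon_g^2/(6L),\,2\epsilon_H^3/(9L^2)\big)$. The function $\bar f$ varies by at most $L\gamma$ on $\mathcal B$. So if the method takes $T$ steps inside $\mathcal B$, the signed terms sum to at least $\kappa T-L\gamma$. By Azuma's inequality, this has probability at most $\xi$ once $T\ge2L\gamma/\kappa+72L^2\log(1/\xi)/\kappa^2$. ∎

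## Appendix C. Omitted Proof for the Low-Degree Lower Bounds

*Proof of Lemma 4.1.* Expand a test function in the multivariate Hermite basis as $F=\sum_{|a|\le k}F_a(\mathbf z)h_a(\mathbf X)$. The labels have the same law under both hypotheses, so the term $a=0$ does not contribute to $\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F$. Also $\operatorname{Var}_{\mathbb Q}F\ge\sum_{a\ne0}\mathbb EF_a^2$. Cauchy–Schwarz gives

$$\operatorname{Adv}_k^2\le\sum_{1\le|a|\le k}\mathbb E\big[\mathbb E_{\mathbb P}[h_a(\mathbf X)\mid\mathbf z]^2\big].$$

For a single sample, averaging $\exp(\langle y,X\rangle-\|y\|^2/2)$ over $X^\perp$ gives $\exp(\omega\langle y,w\rangle-\langle y,w\rangle^2/2)$. Comparing coefficients in $y$ yields

$$\mathbb E[h_a(X)\mid w,z]=\mathbb E[h_{|a|}(\omega)\mid z]\,\sqrt{|a|!/a!}\;w^a.$$

The samples are independent given $w$, and $w$ is independent of the labels. Write each square using two independent copies $w,w'$ and apply the multinomial theorem. With $b_0=1$, this gives

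$$\operatorname{Adv}_k^2\le\sum_{\ell=1}^k\mathbb E\langle w,w'\rangle^\ell\sum_{\ell_1+\dots+\ell_{2n}=\ell}\ \prod_{i=1}^{2n}b_{\ell_i}.$$

The inner sum is the coefficient of $x^\ell$ in $(1+\sum_{j\ge2}b_jx^j)^{2n}$, and it vanishes for $\ell=1$. All coefficients are nonnegative. So for $0<x\le1/(2\Gamma)$, the inner sum is at most

$$x^{-\ell}(1+2\beta\Gamma^2x^2)^{2n}\le x^{-\ell}\exp(4n\beta\Gamma^2x^2).$$

Choose $x=\big(2\Gamma\sqrt{1+2n\beta/\ell}\big)^{-1}$. The exponent is then at most $\ell/2$, and the inner sum is at most $\big(4\Gamma\sqrt{1+2n\beta/\ell}\big)^\ell$. Therefore $\operatorname{Adv}_k^2\le\sum_{\ell\ge2}\alpha^\ell\le2\alpha^2$. ∎
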